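# Order-Optimal Bayesian Regret for Online Primary User Emulation Attacks on Stationary Channels with a Uniform Prior

Claude

*Autonomous unpublished manuscript*

***Abstract*—A primary user emulation attacker blocks one of $K$ channels in each of $T$ time slots. It never sees the outcome of its own attack, but may observe $\lambda$ other channels. Sheng and Wang bounded the Bayesian regret of Thompson sampling with random observations by $\sqrt{2(K-1)T\log K/\lambda}$. We study a single attacker facing stationary, independent Bernoulli rewards, under the uniform prior that initializes their algorithm. We determine the regret of their undiscounted algorithm up to absolute constants. For fixed $K$ and $\lambda$, it is asymptotic to $\frac{(K-1)^2}{2\lambda(K+1)}\log^2T$. We then give a strategy that knows $T$ and has regret of order $\log^2(1+T/K)+\log(1+T)+\lambda^{-1}\log^2\min\{K,T\}$. This is $O(\log^2(1+T))$ however many channels there are. A matching lower bound holds for every strategy and all $K$, $\lambda$ and $T$. When $\log K=o(\log T)$, the leading constant is also optimal.**

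***Index Terms*—Bayesian regret, cognitive radio, online learning, PU emulation attack, Thompson sampling.**

## I. Introduction

Cognitive radio (CR) lets secondary users (SUs) transmit on licensed channels that the primary users (PUs) leave idle [1]. A PU emulation attacker (PEA) exploits this arrangement by imitating a PU while the SUs are sensing [2], [3]. The attack succeeds only on an idle channel that some SU meant to use. Since that SU then stays silent, the attacker cannot tell success from failure and must learn by listening to other channels. The speed of this learning determines how much protection a network gains from the attacker's initial ignorance.

In [4], this feedback model is introduced and exponential weighting is shown to have regret $O(\sqrt{(K-1)T\log K/\lambda})$. The same paper shows that growth like $\sqrt T$ is unavoidable for arbitrary reward sequences. In [5], Sheng and Wang apply Thompson sampling (TS) and obtain, for stationary channels,

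$$\mathbb E[\mathrm{Regret}(T)]\le\sqrt{\tfrac{2(K-1)}{\lambda}\,T\log K}.\tag{1}$$

Their proof uses the information ratio [6] and extends the case $\lambda=K-1$ treated in [7]. The expectation in (1) therefore includes an average over the prior of the algorithm, which is uniform in [5].

Several related models have been studied. In [8] and [9], the learner chooses what to observe but may observe the arm it plays, and the worst-case bounds grow polynomially in $T$ and $K/\lambda$. In [10] and [11], logarithmic regret is derived for fixed Gaussian instances with side observations. For ordinary bandit feedback, Lai [12] found that the optimal Bayes risk under smooth priors is asymptotic to an explicit multiple of $\log^2T$. In [13], finite-time bounds of that order, with prior-dependent constants, are proved for upper confidence bound rules. TS and finite-time lower bounds are left open there. In [14], TS is shown to make at most twice the optimal expected number of mistakes. To our knowledge, (1) is the best published Bayesian bound for the PEA model.

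In this paper, we determine the order of the optimal Bayesian regret for one attacker, stationary independent Bernoulli rewards and the uniform prior. Under these assumptions, our contributions are the following:

- We give an exact formula for the regret of TS in terms of a network whose two best channels are tied.
- We replace (1) by two-sided finite-time bounds for the undiscounted algorithm of [5]. Its regret grows like $\log^2T$, and we identify the leading constant.
- We propose a screened TS strategy for a known horizon. Its regret is at most an absolute constant times $\log^2(1+T)$, even when $\lambda=1$ and $K$ is arbitrarily large.
- We prove that this strategy is optimal up to an absolute factor for all $K$, $\lambda$ and $T$, and asymptotically optimal when $\log K=o(\log T)$.

Section II states the model and Section III describes the strategies. Section IV contains the analysis, and Section V compares the resulting rates. Section VI concludes. The supporting proofs are in the appendices.

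## II. System Model and Problem Formulation

### A. System model

There is one PEA and a set $\mathcal K=\{1,\dots,K\}$ of channels, with $K\ge2$. The reward $r_t(k)$ is one if channel $k$ is idle and sensed by an SU in slot $t$, and zero otherwise. Given $\theta=(\theta_1,\dots,\theta_K)$, all rewards are independent and $r_t(k)$ is Bernoulli with mean $\theta_k$. Throughout, the means are independent and uniform on $[0,1]$. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ when $\theta$ is fixed.

In slot $t$, the PEA attacks a channel $I_t$ and observes the rewards on a set $\mathcal J_t\subseteq\mathcal K\setminus\{I_t\}$ of at most $\lambda$ channels, where $1\le\lambda\le K-1$. A strategy chooses $(I_t,\mathcal J_t)$ from the history of earlier choices and observations, possibly at random.

Let $N_k(t)$ count the observations of channel $k$ before slot $t$. Given the history, the $\theta_k$ are independent with laws $\mathit{Beta}(S_k,F_k)$, where $S_k-1$ and $F_k-1$ count the observed ones and zeros. Thus $S_k+F_k=N_k(t)+2$.

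### B. Problem formulation

As in [5], regret is measured against the best channel in hindsight. We also use the pseudo-regret $\bar R$:

$$\mathrm{Regret}(T)=\max_k\sum_{t=1}^T r_t(k)-\sum_{t=1}^Tr_t(I_t),\qquad \bar R=\mathbb E\sum_{t=1}^T\big(\max_k\theta_k-\theta_{I_t}\big).$$

For every strategy,

$$\bar R\le\mathbb E[\mathrm{Regret}(T)]\le\bar R+1.\tag{2}$$

To see this, let $R_k=\sum_tr_t(k)$. The left inequality follows from $\mathbb E_\theta\max_kR_k\ge T\max_k\theta_k$. Given all rewards, $\theta_k$ has mean $(R_k+1)/(T+2)$, and $R_k\le1+T(R_k+1)/(T+2)$. Jensen's inequality then gives the right inequality.

Logarithms are natural and $\log_+=\max\{\log,0\}$. The letter $C$ denotes a positive absolute constant that may change between occurrences. We write $\asymp$ for equality up to absolute factors. Table I lists the remaining notation.

**TABLE I. Notations**

| Notation | Definition |
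|---|---|
| $\rho$ | $\lambda/(K-1)$ |
| $\alpha_K$ | $(K-1)/(K+1)$, which lies in $[1/3,1)$ |
| $K_T$ | $\min\{K,T\}$ |
| $L_\kappa$ | $\log(1+\kappa T/K)$, for $0<\kappa\le1$ |
| $B_\kappa$ | $(8+L_\kappa)\log(8+L_\kappa)$ |
| $q_k$ | $1-\theta_k$ |
| $q_{(2)}$ | Second smallest of $q_1,\dots,q_K$, counting multiplicity |
| $M_k$ | $\max_{j\ne k}\theta_j$ |

## III. Online Attacking Strategy

### A. TS with random observations

Algorithm 1 is the strategy of [5] with discount factor $\gamma=1$. This is the only value for which (1) can hold for all $T$. With a fixed $\gamma<1$, the Beta parameters stay in a compact range, so every channel is attacked with probability bounded below and the regret is linear.

> **Algorithm 1** TS with random observations [5]
>
> In each slot $t$:
> 1. Draw $\tilde\theta_k(t)\sim\mathit{Beta}(S_k,F_k)$ independently for all $k$.
> 2. Attack $I_t=\arg\max_k\tilde\theta_k(t)$.
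> 3. Observe a uniformly random $\lambda$-subset of $\mathcal K\setminus\{I_t\}$ and update the posterior.

### B. Screened TS

Algorithm 1 spends most of its observations on poor channels. It also tends to miss the rare slots in which its favorite channel is not attacked and could be observed.

Algorithm 2 first finds a good channel, called the champion. It attacks the champion while discarding poor channels, and then runs TS on the survivors. The first phase adapts the success-run rules of Berry *et al.* [15], and the second is successive elimination [16] on a square-root scale. In the third phase, a queue makes a channel that has long been attacked the first to be observed once the attack moves elsewhere.

> **Algorithm 2** Screened TS
>
> **Parameter:** $\ell=\lceil2\log(2K^2T)\rceil$. Unspecified choices are made by smallest index.
>
> **Search.** Set $c_1=1$. For $m=2,4,8,\dots$ with $2m-1\le K$, run stage $m$:
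> 1. Attack $c_{m/2}$ throughout the stage.
> 2. Observe each of the channels $m,\dots,2m-1$ until it shows a zero or has been observed $m$ times. In each slot, observe $\lambda$ unfinished channels, or all of them if fewer remain.
> 3. If necessary, prolong the stage to $m$ slots without observing. Let $c_m$ be the channel of this group that showed the most ones.
>
> **Elimination.** Let $c$ be the last champion and set $\mathcal A=\mathcal K\setminus\{c\}$. Attack $c$ throughout. For rounds $n=1,\dots,K\ell$:
> 1. Observe each channel of $\mathcal A$ once, using $\lceil|\mathcal A|/\lambda\rceil$ slots. Let $\hat q_k$ be the fraction of zeros shown by $k$ in this phase.
> 2. Remove every $k$ with $\sqrt{\hat q_k}>\min_{j\in\mathcal A}\sqrt{\hat q_j}+2\sqrt{\ell/n}$.
>
> **Sampling.** Add $c$ to $\mathcal A$ and arrange $\mathcal A$ in a queue. In each remaining slot:
> 1. Draw $\tilde\theta_k(t)\sim\mathit{Beta}(S_k,F_k)$ independently, using the observations of all phases.
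> 2. Attack $I_t=\arg\max_{k\in\mathcal A}\tilde\theta_k(t)$.
> 3. Observe the first channel in the queue other than $I_t$, and move it to the back.

Play stops after slot $T$, whichever phase is running.

## IV. Performance Analysis

### A. Reduction to a tie

Define a law $\mathbb Q$ as follows. Draw an ordered pair $(i,j)$ of distinct channels uniformly and, independently, $X\sim\mathit{Beta}(K,2)$. Set $\theta_i=\theta_j=X$, draw the other means independently and uniformly from $[0,X]$, and run the strategy unchanged.

**Proposition 1.** *Consider any strategy. Let $\tilde I_t$ maximize a fresh posterior sample over all $K$ channels, and let $\mathcal F$ be an event determined by the history before slot $t$. Then*

$$\mathbb E\Big[\mathbf 1[\mathcal F]\big(\max_k\theta_k-\theta_{\tilde I_t}\big)\Big]=\alpha_K\,\mathbb E_{\mathbb Q}\Big[\frac{\mathbf 1[\mathcal F]}{N_i(t)+2}\Big].\tag{3}$$

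The proof, in Appendix B, writes the regret as a sum of covariances and applies the Stein identity of the Beta law (see [17]). A related covariance describes two-armed TS in [18], and an integral over ties appears in the constant of [12].

By (3), it suffices to know how often a tied channel is observed. We give each channel an infinite *tape* of independent Bernoulli$(\theta_k)$ variables, and let its $n$th observation read the $n$th entry. This leaves the law of the history unchanged.

Call channel $k$ *$(D,\kappa)$-served* if the history labels each slot as waiting or ready, in such a way that:

- at most $D$ slots are waiting for each value of $N_k$;
- in a ready slot with $I_t\ne k$, channel $k$ is observed with probability $\kappa$, conditionally on the tapes, the past and the current samples.

Put $\omega(x)=1+K(1-x)$ and $\chi(x)=x^{-1}\log(e/x)$.

**Lemma 1.** *Fix $\theta$ with $\theta_1=\theta_2=x\in(0,1)$. Let the event $\mathcal G$ and the time $\tau$ be determined by the tapes. Suppose that, on $\mathcal G$ and after slot $\tau$, the PEA attacks the largest posterior sample in a set containing channels 1 and 2, and that both are $(D,\kappa)$-served. With $h=D+1/\kappa$,*

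$$\mathbb E_\theta\Big[\mathbf 1[\mathcal G]\sum_{\tau<t\le T}\frac1{N_1(t)+2}\Big]\le\frac{L_\kappa^2}{2\kappa}+Ch\,\omega(x)^2\chi(x)\big(B_\kappa+\log(1+\kappa T)\big).$$

The proof is in Appendix C. The error term can be averaged uniformly in $K$, because

$$\mathbb E_{\mathbb Q}[\omega(X)^3\chi(X)]\le C.\tag{4}$$

Indeed, the density of $X$ divided by $x$ is at most three times the $\mathit{Beta}(K-1,2)$ density. Under the latter law, $K(1-x)$ has sixth moment at most $7!$, and the second moment of $\log(e/x)$ is finite and largest at $K=2$. The Cauchy–Schwarz inequality gives (4).

**Lemma 2.** *Suppose that, given the history and $I_t$, each unattacked channel is observed with probability at most $\kappa$. Whatever the attacking rule,*

$$\bar R\ge\frac{\alpha_K}{2\kappa}L_\kappa^2-\frac{CB_\kappa}{\kappa}.$$

*In particular, this holds for every strategy with $\kappa=1$.*

The proof, in Appendix D, is a finite-time change of measure in the spirit of [12].

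### B. Regret with random observations

**Theorem 1.** *Under the uniform prior, for all $K$, $\lambda$ and $T\ge1$, Algorithm 1 satisfies*

$$-\frac{CB_\rho}{\rho}\le\mathbb E[\mathrm{Regret}(T)]-\frac{\alpha_K}{2\rho}L_\rho^2\le\frac C\rho\big(B_\rho+\log(1+\rho T)\big)\tag{5}$$

*and*

$$\mathbb E[\mathrm{Regret}(T)]\asymp\frac1\rho\Big[\log^2\Big(1+\frac{\rho T}K\Big)+\log(1+\rho T)\Big].\tag{6}$$

*Proof:* Every channel is $(0,\rho)$-served. Sum (3) over $t$, apply Lemma 1 to the tied pair with $\tau=0$ and $\mathcal G$ the sure event, and use (4) and (2). This gives the upper bound in (5). Lemma 2 gives the lower bound.

Since $\mathbb E_{\mathbb Q}N_i(t)\le\rho(t-1)$, Jensen's inequality in (3) also gives

$$\bar R\ge\frac13\sum_{t=1}^T\frac1{\rho(t-1)+2}\ge\frac{\log(1+\rho T)}{6\rho}.\tag{7}$$

If $\rho T\ge1$, then (6) follows from (5) and (7), because $B_\rho=o(L_\rho^2)$ as $L_\rho\to\infty$. If $\rho T<1$, the right side of (6) is of order $T$, and we use (7) and $\mathrm{Regret}(T)\le T$. ■

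For fixed $K$ and $\lambda$, the regret is thus asymptotic to $\frac{(K-1)^2}{2\lambda(K+1)}\log^2T$. By Lemma 2, no attacking rule improves this constant as long as the observations are uniformly random.

### C. Optimal regret

For the analysis, run the first two phases of Algorithm 2 to completion, even beyond slot $T$. Let $\tau$ be their total length and $\mathcal A$ the set used in the third phase. Both are determined by the tapes.

**Lemma 3.** *For each $\theta$ there is an event $\mathcal G$, determined by the tapes, with $\mathbb P_\theta(\mathcal G^c)\le1/T$. On $\mathcal G$, the set $\mathcal A$ contains every channel of maximal mean, and*

$$|\mathcal A|\le K'(\theta):=1+\#\{k:q_k\le2q_{(2)}+32/K\}.$$

*The slots $t\le\min\{\tau,T\}$ contribute at most $C(1+\lambda^{-1}\log K_T)\log(1+T)$ to $\bar R$.*

**Lemma 4.** *Every strategy satisfies $\bar R\ge C^{-1}(1+\log K_T+\lambda^{-1}\log^2K_T)$.*

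These lemmas are proved in Appendices E and F. They lead to our main result.

**Theorem 2.** *Under the uniform prior, for all $K$, $\lambda$ and $T\ge1$, Algorithm 2 with known horizon $T$ satisfies*

$$\mathbb E[\mathrm{Regret}(T)]\le\frac{\alpha_K}2\log^2\Big(1+\frac TK\Big)+CB_1+C\Big(1+\frac{\log K_T}\lambda\Big)\log(1+T).\tag{8}$$

*Both its expected regret and the infimum of the expected regret over all strategies are, up to absolute factors,*

$$\log^2\Big(1+\frac TK\Big)+\log(1+T)+\frac{\log^2\min\{K,T\}}{\lambda}.\tag{9}$$

*If $T\to\infty$ with $\log K=o(\log T)$, both equal $(1+o(1))\frac{K-1}{2(K+1)}\log^2T$, uniformly in $\lambda$.*

*Proof:* Lemma 3 covers the slots up to $\tau$. For $t>\tau$, let $\tilde I_t$ maximize the samples over all of $\mathcal K$. Then $I_t=\tilde I_t$ unless $\tilde I_t\notin\mathcal A$. Given the history, $\tilde I_t$ has the law of the best channel, so $\mathbb P(t>\tau,\tilde I_t\notin\mathcal A)\le1/T$. By (3) and $\mathbb Q(\mathcal G^c)\le1/T$, the third phase contributes at most

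$$2+\alpha_K\,\mathbb E_{\mathbb Q}\Big[\mathbf 1[\mathcal G]\sum_{\tau<t\le T}\frac1{N_i(t)+2}\Big].$$

On $\mathcal G$, both tied channels lie in $\mathcal A$. Call a slot ready for a channel when that channel heads the queue. In such a slot it is observed unless it is attacked. In any other slot, it is either observed or moves forward one place. Hence both channels are $(K'-1,1)$-served, and Lemma 1 applies with $h=K'$.

Under $\mathbb Q$ we have $q_{(2)}=1-X$, so

$$\mathbb E_{\mathbb Q}[K'\mid X]\le3+(K-2)\min\Big\{1,\frac{1-X+32/K}{X}\Big\}\le C\omega(X).$$

For $X<1/2$, the last step uses $K\le2\omega(X)$. Now (4) and (2) give (8).

We have $\log(1+T)\le\log K_T+L_1+1$ and $B_1\le C(1+L_1^2)$. Therefore (8) is at most $C$ times (9).

Conversely, Lemma 2 gives $\bar R\ge L_1^2/12-C$ for every strategy. Combining this with Lemma 4 and the same bound on $\log(1+T)$ shows that $\bar R$ is at least $C^{-1}$ times (9). The last assertion follows from (8) and Lemma 2. ■

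## V. Performance Evaluation

Our comparison is analytical, and we report no simulations. Table II gives the rates for $\lambda=1$ under the uniform prior.

**TABLE II. Growth of the Bayesian regret for $\lambda=1$**

| | $K$ fixed | $K\asymp\sqrt T$ | $K\asymp T$ |
|---|---|---|---|
| Upper bound (1) | $\sqrt T$ | $T^{3/4}\sqrt{\log T}$ | exceeds $T$ |
| Algorithm 1, by (6) | $\log^2T$ | $\sqrt T\log T$ | $T$ |
| Algorithm 2 and the optimum, by (9) | $\log^2T$ | $\log^2T$ | $\log^2T$ |

Bound (1) suggests that a network can slow the attacker polynomially by adding channels. By (9), this fails in the present model once the attacker chooses what to observe. Formula (9) also shows that raising $\lambda$ beyond $\log K_T$ gains at most a constant factor.

Our constants are not optimized, so the explicit bound (1) may be numerically smaller at short horizons.

## VI. Conclusions and Future Work

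For one attacker on stationary independent Bernoulli channels with a uniform prior, we determined the Bayesian regret of undiscounted TS with random observations and the optimal Bayesian regret. Both are known up to absolute factors for all parameters, and with exact leading constants for fixed $K$.

These results are averages over the prior, so they are consistent with the worst-case lower bound of [4]. The independence from $K$ uses the mass that the uniform prior places near one. Other priors, several attackers, non-stationary channels and a horizon-free version of Algorithm 2 are not covered here.

## Appendix A: Facts and Preparatory Lemmas

Let $\mathrm{kl}(z,x)$ be the relative entropy between Bernoulli laws. Let $\mathrm{kl}_+(z,x)$ equal $\mathrm{kl}(z,x)$ for $z\ge x$ and zero otherwise. It is convex and nondecreasing in $z$. Terms $n\,\mathrm{kl}_+(s/n,x)$ are read as zero when $n=0$.

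**Fact 1.** *The distribution function of $\mathit{Beta}(s+1,n-s+1)$ at $y$ is $f_n(s):=\mathbb P(\mathrm{Bin}(n+1,y)\ge s+1)$.*

**Fact 2** (Hellinger and Chernoff bounds). *We have*

$$\mathrm{kl}(z,x)=\int_x^z\frac{z-u}{u(1-u)}\,du\ge(\sqrt z-\sqrt x)^2.$$

*The mean $\hat x$ of $n$ independent Bernoulli$(x)$ variables satisfies $\mathbb P(n\,\mathrm{kl}(\hat x,x)\ge\ell)\le2e^{-\ell}$.*

**Fact 3** (Zubkov and Serov [19]). *Let $\bar\Phi$ be the standard normal tail. For $1\le k\le n$ and $0<y<1$,*

$$\mathbb P(\mathrm{Bin}(n,y)\ge k)\ge\bar\Phi\Big(\sqrt{2n\,\mathrm{kl}_+(k/n,y)}\Big).$$

The case $k=n$ is immediate from $\bar\Phi(\sqrt{2z})\le e^{-z}$. We also use the standard estimate $\bar\Phi(\sqrt{2z})\ge e^{-z}/(4\sqrt{\pi z})$ for $z\ge1/2$.

**Fact 4** (Bretagnolle–Huber inequality and chain rule [20, Chs. 14–15]). *If $\theta$ and $\theta'$ differ only in coordinate $k$, every event $\mathcal F$ of the history through slot $T$ satisfies*

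$$\mathbb P_\theta(\mathcal F)+\mathbb P_{\theta'}(\mathcal F^c)\ge\tfrac12\exp\big(-\mathbb E_\theta[N_k(T+1)]\,\mathrm{kl}(\theta_k,\theta'_k)\big).$$

For $m=2,4,8,\dots$, define the block $\mathcal B_m=\{m-2,\dots,2m-3\}$. These blocks partition the nonnegative integers, and $\sum_{n\in\mathcal B_m}1/(n+2)\le1$.

**Lemma 5.** *Let $x\in(0,1)$, $\beta\ge2$ and $0<\eta\le(m\beta)^{-1/2}$. Choose $y\in[x/2,x)$ with $x-y=\eta y\sqrt{1-y}$, which is possible by continuity, and define $f_n$ as in Fact 1. Let $s_n$ be the partial sums of a Bernoulli$(x)$ tape. Let $\mathcal E$ be the event that $n\,\mathrm{kl}_+(s_n/n,x)\le\beta$ for all $n\in\mathcal B_m$. Then:*

*(a) $\mathbb P(\mathcal E^c)\le6\beta e^{-\beta}$.*

*(b) $\mathbb Ef_n(s_n)\le\exp(-n\eta^2x/32)$ for every $n\ge0$.*

*(c) For $n\in\mathcal B_m$,*

$$\mathbb E\frac{\mathbf 1[\mathcal E]}{f_n(s_n)}\le e^{3\eta\sqrt{m\beta}}\Big(1+\frac Cx\min\{1,\sqrt{\beta/m}\}\Big)\Big(\beta+C\log\frac\beta x\Big).$$

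*(d) If $m(1-x)\le1$, then $f_n(s_n)\ge1/C$ for all $n\in\mathcal B_m$.*

*Proof:* Write $d=x-y$.

(a) We use peeling as in [21]. The positive elements of $\mathcal B_m$ lie within a factor $e$ of each other. They are therefore covered by $\lceil\beta+1\rceil\le2\beta$ intervals $[n_0,n_1]$ with $n_1=(1+1/\beta)n_0$.

Suppose the condition fails at some $n\in[n_0,n_1]$. Then there is a $z>x$ with $\mathrm{kl}(z,x)=\beta/n_1$, and $s_n/n>z$. The likelihood ratio of $z$ against $x$ at time $n$ is at least $e^{n\,\mathrm{kl}(z,x)}\ge e^{\beta-1}$. By the maximal inequality for nonnegative martingales, this has probability at most $e^{1-\beta}$. Sum over the intervals.

(b) Let $Z$ be a Bernoulli$(y)$ variable minus an independent Bernoulli$(x)$ variable. Then $\mathbb Ef_n(s_n)$ is at most the probability that $n$ independent copies of $Z$ have a nonnegative sum.

With $p=x(1-y)\ge d$, we have $\mathbb EZ=-d$ and $\mathbb EZ^2\le2p$. For $\sigma=d/(4p)\le1/4$,

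$$\mathbb Ee^{\sigma Z}\le1-\sigma d+2\sigma^2p=1-\frac{\eta^2y^2}{8x}\le e^{-\eta^2x/32}.$$

Markov's inequality gives (b).

(c) The integers $s\le n$ with $n\,\mathrm{kl}_+(s/n,x)\le\beta$ form a set $\{0,\dots,s^*\}$. Fact 2 gives $\mathrm{kl}(z,x)\ge(z-x)^2/(2(1-x))$ for $z\ge x$. Hence $s-nx\le\sqrt{2n(1-x)\beta}$ for $s\le s^*$.

Let $\Lambda(s)=(x/y)^s\big((1-x)/(1-y)\big)^{n-s}$. Using $\log(1+u)\le u$, we obtain

$$\log\Lambda(s)\le\frac{d(s-ny)}{y(1-y)}\le n\eta^2+\eta\sqrt{2n\beta}\le3\eta\sqrt{m\beta}\le3\tag{10}$$

for $s\le s^*$, and also for the real value $s=nx$.

It follows that $n\,\mathrm{kl}_+(s^*/n,y)\le\beta+3$. If $s^*\ge nx$, this is because $n\,\mathrm{kl}(s^*/n,y)=n\,\mathrm{kl}(s^*/n,x)+\log\Lambda(s^*)$. Otherwise, use monotonicity and $n\,\mathrm{kl}(x,y)=\log\Lambda(nx)$. By convexity,

$$(n+1)\,\mathrm{kl}_+\Big(\frac{s^*+1}{n+1},y\Big)\le\beta+3+\log\frac2x.$$

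The inequality $1-u\le\log(1/u)$ and Fact 3 now yield

$$\sum_{s=0}^{s^*}\frac{f_n(s)-f_n(s+1)}{f_n(s)}\le1+\log\frac1{f_n(s^*)}\le\beta+C\log\frac\beta x.\tag{11}$$

Comparing binomial coefficients gives

$$\mathbb P(s_n=s)=\Lambda(s)\,\frac{s+1}{(n+1)y}\,\big(f_n(s)-f_n(s+1)\big).\tag{12}$$

For $s\le s^*$, since $n+1\ge m/2$,

$$\frac{s+1}{n+1}-y\le\min\Big\{1,\ d+\frac{\sqrt{2n\beta}+1}{n+1}\Big\}\le C\min\{1,\sqrt{\beta/m}\}.$$

Insert this bound, $y\ge x/2$ and (10) into (12). Dividing by $f_n(s)$ and summing with (11) proves (c).

(d) Here $y\ge1/4$ and $1-y\le1/m+\sqrt{(1-y)/m}$, so $1-y\le3/m$. Thus $\log(1/y)\le12/m$, and $f_n(s_n)\ge y^{n+1}\ge e^{-24}$. ■

## Appendix B

*Proof of **Proposition 1**:* Fix a history $\mathcal H$ before slot $t$. Let $p_k$ and $\mu_k$ be the posterior density and mean of $\theta_k$. Given $\mathcal H$, the index $\tilde I_t$ is independent of $\theta$ and has the law of the best channel. Therefore

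$$\mathbb E\big[\max_k\theta_k-\theta_{\tilde I_t}\mid\mathcal H\big]=\sum_i\mathbb E\big[(\theta_i-\mu_i)\mathbf 1[\theta_i>M_i]\mid\mathcal H\big].\tag{13}$$

The derivative of $x(1-x)p_i(x)$ is $(N_i(t)+2)(\mu_i-x)p_i(x)$. Consequently,

$$\int_x^1(z-\mu_i)p_i(z)\,dz=\frac{x(1-x)p_i(x)}{N_i(t)+2}.$$

Let $\theta^{(i)}$ be $\theta$ with its $i$th coordinate replaced by $M_i$. Bayes' rule gives $\prod_kp_k(\theta_k)=\mathbb P_\theta(\mathcal H)/\mathbb P(\mathcal H)$. This holds for every $\theta$, since both sides are polynomials. Hence $\mathbb P(\mathcal H)$ times (13) equals

$$\sum_i\int_{[0,1]^{K-1}}M_i(1-M_i)\,\frac{\mathbb P_{\theta^{(i)}}(\mathcal H)}{N_i(t)+2}\prod_{k\ne i}d\theta_k.$$

Sum over the histories in $\mathcal F$, and split each integral according to the index $j$ attaining $M_i=x$. The other $K-2$ coordinates range over $[0,x]$. Each ordered pair $(i,j)$ thus carries the measure $x^{K-1}(1-x)\,dx$, which is $1/(K(K+1))$ times the $\mathit{Beta}(K,2)$ law. There are $K(K-1)$ pairs, which gives (3). ■

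## Appendix C

*Proof of **Lemma 1**:* Let $s_{k,n}$ be the partial sums of tape $k$. Write $\chi=\chi(x)$ and $H=8+\log(1+\kappa T(1-x))$. Only slots in $(\tau,T]$ are counted. Step 1 adapts the threshold argument of Agrawal and Goyal [22] to channels that are observed when they are not played.

*Step 1: Counting slots.* Condition on tapes in $\mathcal G$. At most one slot has both $N_k(t)=n$ and $k\in\mathcal J_t$. For $k=1,2$, the expected number of ready slots with $N_k(t)=n$ and $I_t\ne k$ is therefore at most $1/\kappa$. Adding the waiting slots gives

$$\mathbb E\,\#\{t:N_k(t)=n,\ I_t\ne k\}\le h.\tag{14}$$

Fix a threshold $y\in(0,1)$, and consider a slot that is ready for channel 1, with $N_1(t)=n$ and $\tilde\theta_2(t)>y$. With conditional probability $f_n(s_{1,n})$ we have $\tilde\theta_1(t)\le y$, and then channel 1 is not attacked. The same argument gives

$$\mathbb E\,\#\{t:N_1(t)=n,\ \tilde\theta_2(t)>y\}\le D+\frac1{\kappa f_n(s_{1,n})}.\tag{15}$$

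*Step 2: One window.* Let $\mathcal W$ be the set of slots with $N_1(t)\in\mathcal B_m$ and $m_0\le N_2(t)<m_1$. Let $V$ be its contribution to the expectation in the lemma. Take $\beta$, $\eta$, $y$ and $\mathcal E$ as in Lemma 5, with $\mathcal E$ referring to tape 1. Put $g_n=f_n(s_{2,n})$.

Condition again on tapes in $\mathcal G$. In every slot, at least one of the two channels is not attacked. By (14), the expected size of $\mathcal W$ is at most $\min\{T,h(m+m_1+1)\}$. For the same reason, the expected number of its slots with $\tilde\theta_2(t)\le y$ is

$$\mathbb E\sum_{t\in\mathcal W}g_{N_2(t)}\le\mathbb E\sum_{t\in\mathcal W}\big(\mathbf 1[I_t\ne1]+g_{N_2(t)}\mathbf 1[I_t\ne2]\big)\le hm+h\sum_{n\ge m_0}g_n.$$

On $\mathcal E$, use this estimate and (15). On $\mathcal E^c$, use the bound on the size of $\mathcal W$. Each slot has weight at most $1/m$. Averaging over the tapes and summing Lemma 5(b), we get

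$$\begin{aligned}V\le{}&\frac1\kappa\sum_{n\in\mathcal B_m}\frac1{n+2}\,\mathbb E\frac{\mathbf 1[\mathcal E]}{f_n(s_{1,n})}+2h+\frac{64h}{m\eta^2x}e^{-m_0\eta^2x/32}\\&+\frac{\min\{T,h(m+m_1+1)\}}m\,\mathbb P(\mathcal E^c).\end{aligned}\tag{16}$$

The same derivation applies with $\mathcal E$ replaced by the sure event.

*Step 3: Large and small blocks.* The blocks with $m>\kappa T$ together contribute at most $T/(\kappa T)\le h$.

Suppose that $m\le\kappa T$ and $m(1-x)\le1$. Apply (16) with the sure event, $m_0=0$, $m_1=\infty$, $\beta=2$ and $\eta=(2m)^{-1/2}$. Lemma 5(d) and $x\ge1/2$ give $V\le Ch$. These blocks contribute at most $Ch\log(1+\kappa T)$ in total.

There remain at most $2H$ blocks, those with $1/(1-x)<m\le\kappa T$. We split each into two windows at $m^*=mH^8/x^2$.

*Step 4: The window $N_2(t)<m^*$.* Take $\beta=2\log(H^8/x^2)$ and $\eta=(m\beta)^{-1/2}$. Then $\mathbb P(\mathcal E^c)\le6e^{-\beta/2}=6m/m^*$, so the last term of (16) is at most $18h$. The third term is $64h\beta/x$. By Lemma 5(c), the first is at most $Ch\beta/x$. Hence $V\le Ch\chi\log H$.

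*Step 5: The window $N_2(t)\ge m^*$.* Take $\beta=\log(\kappa TH/m)\in[2,2H]$ and $\eta=H^{-2}m^{-1/2}$. The last term of (16) is at most $6\beta/(\kappa H)\le12h$. The third term is $64hze^{-z/32}\le Ch$, where $z=H^4/x$.

Put $\xi_m=\min\{1,\sqrt{H/m}\}$. For $n\in\mathcal B_m$, Lemma 5(c) gives

$$\begin{aligned}\mathbb E\frac{\mathbf 1[\mathcal E]}{f_n(s_{1,n})}&\le\Big(1+\frac CH\Big)\Big(1+\frac{C\xi_m}x\Big)\Big(\beta+C\log\frac Hx\Big)\\&\le\log\frac{2\kappa T}{n+2}+C\chi\,(\log H+H\xi_m).\end{aligned}$$

*Step 6: Summation.* Since $m$ runs over powers of two, $\sum_m\xi_m\le C\log H$. The function $\nu^{-1}\log(2\kappa T/\nu)$ decreases on $(0,2\kappa T]$. Bounding the first term by $H$ and the rest by an integral gives

$$\sum_{1/(1-x)<\nu<2\kappa T}\frac1\nu\log\frac{2\kappa T}\nu\le H+\frac12\log_+^2\big(2\kappa T(1-x)\big).$$

The expectation in the lemma is therefore at most

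$$\frac{\log^2(1+\kappa T(1-x))}{2\kappa}+Ch\big(\chi H\log H+\log(1+\kappa T)\big).$$

Finally, $\log(1+\kappa T(1-x))\le L_\kappa+\log\omega(x)$. The square of the left side is thus at most $L_\kappa^2+C\omega(x)^2B_\kappa$, and $H\log H\le\omega(x)^2B_\kappa$. The lemma follows. ■

## Appendix D

*Proof of **Lemma 2**:* Let $U_k$ count the slots in which $k$ is not attacked. Then

$$\bar R\ge\sum_k\mathbb E[(\theta_k-M_k)_+U_k],\qquad\bar R=\sum_k\mathbb E[(M_k-\theta_k)_+(T-U_k)].\tag{17}$$

Put $\epsilon=1/(8+L_\kappa)$. Fix $k$ and all the other means, and write

$$x=M_k,\qquad v=x(1-x),\qquad\delta_0=\epsilon\sqrt{v\min\{v,1/K\}}.$$

For $0<\delta\le\delta_0$, let $u_+$ be the expectation of $U_k$ when $\theta_k=x+\delta$. Let $u_-$ be the expectation of $T-U_k$ when $\theta_k=x-\epsilon\delta$. Set $u=u_++\epsilon^3u_-$. Adding $\epsilon$ times the second relation in (17) to the first and changing variables gives

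$$(1+\epsilon)\bar R\ge\sum_k\mathbb E\int_0^{\delta_0}\delta u\,d\delta.\tag{18}$$

Since $\delta\le\epsilon v$, we have $z(1-z)\ge(1-\epsilon)^2v$ on $[x-\epsilon\delta,x+\delta]$. By Fact 2,

$$\kappa\,\mathrm{kl}(x+\delta,x-\epsilon\delta)\le a:=\frac{\kappa(1+\epsilon)^2\delta^2}{2(1-\epsilon)^2v}.$$

When $\theta_k=x+\delta$, the expected number of observations of $k$ is at most $\kappa u_+$. Apply Fact 4 to $\{I_t\ne k\}$ and sum over $t$. This gives $u_++u_-\ge\frac T2e^{-au_+}$, and hence $u\ge\frac12\epsilon^3Te^{-au}$. It follows that

$$au\ge\log_+\frac{\epsilon^4\kappa T\delta^2}{4v}.$$

Indeed, if $au\le1/\epsilon$, then $e^{au}\ge\epsilon^4aT/2$. If $au>1/\epsilon$, the claim follows from $\delta^2/v\le1/K$.

Insert this in (18) and use $\int_0^{\delta_0}\delta^{-1}\log_+(b\delta^2)\,d\delta=\frac14\log_+^2(b\delta_0^2)$. Since $M_k$ has density $(K-1)x^{K-2}$, we obtain

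$$\bar R\ge(1-5\epsilon)\frac{\alpha_K}{2\kappa}\,\mathbb E_{\mathbb Q}\log_+^2\frac{\epsilon^6\kappa T\min\{X(1-X),1/K\}}4.$$

The $\log_+$ here is at least $L_\kappa-W$, where

$$W=\log\frac8{\epsilon^6}+\frac1{KX(1-X)}.$$

Its square is therefore at least $L_\kappa^2-2L_\kappa W$. Direct integration gives $\mathbb E_{\mathbb Q}[1/(KX(1-X))]=1/\alpha_K\le3$. Hence $L_\kappa\mathbb E_{\mathbb Q}W\le CB_\kappa$. Since also $\epsilon L_\kappa^2\le B_\kappa$, the lemma follows. ■

## Appendix E

*Proof of **Lemma 3**:* We treat the two phases in turn.

*Search.* A fresh channel begins with at least $n$ ones with probability $1/(n+1)$. Let $G$ be the number of ones shown by $c_m$ in stage $m$. For $1\le n\le m$,

$$\mathbb P(G<n)=\Big(1-\frac1{n+1}\Big)^m\le e^{-m/(2n)}.$$

Thus $\mathbb P(m/(G+1)\ge z)\le e^{-z/2}$ for $z\ge1$. The champion showed at most one zero, so the posterior fourth moment of $q_{c_m}$ is at most $120/(G+1)^4$. Consequently,

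$$\|q_{c_m}\|_4\le C/m,\tag{19}$$

which also holds for $m=1$.

Suppose stage $m$ makes $W_m$ observations. Then $\mathbb EW_m\le m(1+\log m)$. The stage lasts at most $m+W_m/\lambda$ slots, because a slot with fewer than $\lambda$ observations serves every unfinished channel. Moreover, $W_m$ is independent of $q_{c_{m/2}}$, since they depend on disjoint groups.

Each slot of the stage costs at most $q_{c_{m/2}}$. By (19), the stage costs at most $C(1+\lambda^{-1}\log m)$. It starts after at least $m-2$ slots, so only stages with $m\le K_T+1$ matter. Their total is within the stated bound.

*Elimination.* Let $\mathcal G$ be the event that $|\sqrt{\hat q_k}-\sqrt{q_k}|\le\sqrt{\ell/n}$ for every round $n$ and every $k$ observed in it. This phase uses fresh observations, so Fact 2 gives

$$\mathbb P_\theta(\mathcal G^c)\le2K^2\ell e^{-\ell}\le2K^2e^{-\ell/2}\le1/T.$$

On $\mathcal G$, no channel minimizing $q_k$ over $\mathcal K\setminus\{c\}$ is removed. This minimum is at most $q_{(2)}$. Hence a channel surviving round $n$ has $\sqrt{q_k}\le\sqrt{q_{(2)}}+4\sqrt{\ell/n}$, and so

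$$q_k\le2q_{(2)}+32\ell/n.\tag{20}$$

Taking $n=K\ell$ and restoring $c$ proves the assertions about $\mathcal A$.

Put $Y=Kq_{(2)}$ and $Z=\sum_k\min\{K,1/q_k\}$. Every channel is observed at most $K\ell$ times in this phase. If $q_k\ge4q_{(2)}$, then (20) also limits it to $65\ell/q_k$ observations. Otherwise $K\le4Y/q_k$. In both cases it is observed at most $65\ell(1+Y)\min\{K,1/q_k\}$ times. On $\mathcal G$, the phase therefore lasts at most $K\ell+65\ell(1+Y)Z/\lambda$ slots.

Since $q_{(2)}\sim\mathit{Beta}(2,K-1)$, we have $\|Y\|_4\le C$. Also $\mathbb EZ=K(1+\log K)$ and $\mathrm{Var}\,Z\le2K^2$. The last champion is $c_m$ for some $m>K/4$, so $\|q_c\|_4\le C/K$ by (19). By Hölder's inequality, the phase costs at most

$$1+K\ell\,\mathbb Eq_c+\frac{65\ell}\lambda\|q_c\|_4\|1+Y\|_4\|Z\|_2\le C\ell\Big(1+\frac{\log K}\lambda\Big).$$

The phase can begin within the horizon only if $K\le4T$. In that case $\ell\le C\log(1+T)$ and $K\le4K_T$, which completes the proof. ■

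## Appendix F

*Proof of **Lemma 4**:* The pseudo-regret of slot $t$ is $\mathbb Eq_{I_t}-1/(K+1)\ge0$. For $t=1$ it equals $\alpha_K/2$, so $\bar R\ge1/6$. Keeping only the first $K_T$ slots gives

$$\bar R\ge\sum_{t\le K_T}\mathbb Eq_{I_t}-1.\tag{21}$$

The posterior mean of $q_k$ is at least $1/(N_k(t)+2)\ge1/(t+1)$. Hence (21) yields $\bar R\ge\log K_T-2$.

After $n$ observations of channel $k$, the posterior probability of $\{q_k\le\epsilon\}$ is at most $1-(1-\epsilon)^{n+1}\le(n+1)\epsilon$. Apply this at the slot in which $k$ is selected for its $(n+1)$th observation. For integers $0\le n<m$,

$$\mathbb P(N_k(t)\ge m,\ q_k\le\epsilon)\le(n+1)\epsilon\,\mathbb P(N_k(t)>n).$$

Divide by $n+1$ and sum over $n<m$ and over $k$. Since $\sum_kN_k(t)\le\lambda t$,

$$\sum_k\mathbb P(N_k(t)\ge m,\ q_k\le\epsilon)\le\frac{\epsilon\lambda t}{\log(m+1)}.$$

The same posterior bound gives $\mathbb P(N_{I_t}(t)<m,\ q_{I_t}\le\epsilon)\le m\epsilon$.

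For $t\ge2$, take $m=\lfloor\sqrt t\rfloor$ and $\epsilon=\log t/(6\lambda t)$. The last two estimates give $\mathbb P(q_{I_t}\le\epsilon)\le3\epsilon\lambda t/\log t=1/2$. Hence $\mathbb Eq_{I_t}\ge\log t/(12\lambda t)$, and (21) yields

$$\bar R\ge\frac{\log^2K_T}{24\lambda}-C.$$

The bound $\bar R\ge1/6$ absorbs the additive constants. ■
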